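\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Neck}{\mathcal{N}}
\newcommand{\Braid}{\mathcal{B}}
\newcommand{\Dbl}{\mathcal{D}}
\newcommand{\Fam}{\mathcal{C}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\mcm}{mcm}
\DeclareMathOperator{\tr}{tr}

\title{The non-positive circuit weight problem with arbitrary exponents:\\
no inverse-free dioid algorithm is strongly polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a directed graph with $m$ arcs in which arc $e$ has weight $w_e+t_e\lambda$, where $w_e$ is a real input and the exponent $t_e$ is a fixed integer with $|t_e|\le T$. The \emph{Non-positive Circuit weight Problem} (NCP) asks for the values of $\lambda$ for which no circuit has positive weight. Zorzenon, Komenda and Raisch solved the case $T=1$ by a closed max-plus formula, and noted that their method is only pseudo-polynomial in general. We prove that this is unavoidable for all \emph{dioid algorithms}. These use maxima, sums, real constants, multiplication by non-negative reals and sign tests, but neither subtract nor compare two computed quantities. To decide for all real inputs whether the NCP has a solution, they need $T/2$ steps on a family of graphs with $O(\log^2T)$ arcs, and $2^{\Omega(m)}$ steps on a second family. Moreover, on every graph whose $R\ge2$ elementary circuits have a node in common, they need $\Omega(R^{1/5})$ steps to compute the maximum circuit ratio for generic positive exponents, so enumeration is optimal up to a polynomial. All these graphs have weakly polynomial dioid algorithms for the decision problem. The model therefore separates weak from strong polynomiality. We also show that branch-free formulas with subtraction and rational coefficients can need $\Omega(T)$ bits to express the extreme solutions.
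\end{abstract}

\noindent\textbf{Keywords:} Parametric graphs; Max-plus algebra; Strongly polynomial algorithms; Lower bounds; Tropical circuits; P-time event graphs

\section{Introduction}

Many algorithms on weighted graphs are computations in the max-plus dioid. The Bellman--Ford and Floyd--Warshall recursions form maxima of sums, and detect a positive circuit by inspecting a sign. The trace formula for the maximum circuit mean also takes max-plus roots. Such algorithms yield closed formulas, and the number of their steps does not depend on the weights.

This paper studies how far the approach extends to graphs with arc weights $w_e+t_e\lambda$. The Non-positive Circuit weight Problem (NCP) is to find the set $\Lambda$ of all $\lambda\in\R$ for which no circuit has positive weight. Karp~\cite{Karp} covered the case of equal exponents $t_e$, Karp and Orlin~\cite{KO} exponents in $\{0,1\}$, and Levner and Kats~\cite{LK} exponents in $\{-1,0,1\}$. For the last case, with parallel arcs allowed, Zorzenon, Komenda and Raisch~\cite{ZKR} gave an $O(n^4)$ algorithm on $n$ nodes that works in the dioid and expresses the endpoints of $\Lambda$ in closed form. They related this use of tropical algebra to Smale's ninth problem~\cite{Smale}, which asks for a strongly polynomial algorithm for linear programming.

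Their motivation came from P-time event graphs. There, $\Lambda$ describes the periods of periodic trajectories, and $|t_e|$ is the number of tokens in a place~\cite{ZKR2}. For larger markings the method of~\cite{ZKR} is pseudo-polynomial, and that paper ends by asking for a strongly polynomial algorithm. If arbitrary comparisons are allowed, one can be obtained by parametric search~\cite{Megiddo,NPT}. That method branches on the data and gives no formula. It leaves open whether the dioid approach, or any short closed formula, extends to arbitrary exponents.

We prove that the dioid approach does not. A \emph{dioid algorithm} may use $\oplus$, $\otimes$, real constants, arbitrary non-negative real powers, and tests on the sign of a computed quantity. It may be designed separately for each graph and each choice of exponents. It may not use max-plus inverses or compare two computed quantities. Let $m$ be the number of arcs and let $T$ bound the absolute values of the exponents. Theorem~\ref{th:main} gives three lower bounds for dioid algorithms that are exact on real inputs.
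\begin{itemize}
\item[-] Deciding whether $\Lambda\neq\emptyset$ takes at least $T/2$ steps on explicit graphs with $O(\log^2T)$ arcs. Since $O(n^3mT)$ steps always suffice, the optimal dependence on $T$ is linear.
\item[-] The same problem takes $2^{\Omega(m)}$ steps on a second explicit family. Since $O(2^m)$ steps always suffice, only the base can be improved.
\item[-] On \emph{every} graph whose $R\ge2$ elementary circuits share a node, computing the maximum circuit ratio takes $\Omega(R^{1/5})$ steps for all positive exponents outside an algebraic hypersurface. In other words, for the ratio-optimal path problem in an acyclic graph with generic denominators, no recursion of this kind improves on listing the paths by more than a polynomial.
\end{itemize}
On integer inputs bounded by $B$, the hard decision problems have dioid algorithms with a number of steps polynomial in $m$, $\log T$ and $\log B$ (Proposition~\ref{pr:weak}). We thus obtain linear programs for which dioid algorithms can be weakly polynomial but cannot be strongly polynomial. The bounds carry over to P-time event graphs and to an optimal stopping problem with discount factor $1/2$.

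Exponential lower bounds for $(\max,+)$ circuits go back to Jerrum and Snir~\cite{JS}; see also~\cite{Jukna}. The closest work to ours is that of Hertrich and Stargalla~\cite{HSt}, who obtained such bounds, for instance for spanning trees, in the presence of scalar multiplication. Their model is essentially ours without tests. Hertrich and Loho~\cite{HL} derived bounds for the corresponding neural networks from extension complexity. We borrow from this literature the use of homogeneity of intermediate results. The cause of hardness here is different, however. Our functions are values of linear programs of linear size, and dioid formulas approximate them with exponentially small error in polynomially many steps. Neither extension complexity nor an argument that tolerates such an error can prove our bounds. Strong polynomiality has previously been excluded for other methods, including value iteration~\cite{FH} and self-concordant barrier interior point methods~\cite{AGV}.

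We also consider formulas that have inverses but no tests, that is, ReLU networks. Efficiently computable, positively homogeneous, continuous piecewise linear functions with short \emph{integer} slopes are now known to have such formulas of polynomial size; see~\cite{VEF} and the work discussed there. Theorem~\ref{th:inverse} shows that the endpoints of $\Lambda$, whose slopes are short \emph{rationals}, behave differently. With rational coefficients they can require $\Omega(T)$ bits, and with real coefficients they obey an exponential trade-off between size and depth.

Section~\ref{se:prelim} recalls the necessary background, and Section~\ref{se:model} defines dioid algorithms. Section~\ref{se:problem} gives the upper bounds and states the lower bounds, which are proved in Section~\ref{se:proof}. Section~\ref{se:conclusions} lists two open problems.

Notation: for a vector $a$ indexed by arcs and a path $C$, $a(C)$ is the sum of $a_e$ along $C$. Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. A vector is \emph{supported on} a set if it vanishes outside that set.

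\section{Preliminaries}\label{se:prelim}

\subsection{Max-plus algebra}

We write $x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. The max-plus power of $x$ with real exponent $\alpha$ is the ordinary product $\alpha x$, and the max-plus inverse of $x$ is $-x$. For an $N\times N$ matrix $A$, the maximum circuit mean is $\mcm(A)=\max_{1\le k\le N}\tr(A^k)/k$, where the trace and the matrix powers are max-plus. The precedence graph of $A$ has no positive circuit exactly when $\mcm(A)\le0$. In that case the Kleene star is $A^*=\bigoplus_{k=0}^{N-1}A^k$; see~\cite{BCOQ}. From here on we mostly use ordinary notation.

\subsection{Parametric graphs}

A \emph{parametric graph} $G=(V,E,t)$ is a directed multigraph with $n$ nodes, $m$ arcs and a vector of \emph{exponents} $t\in\Z^E$. We denote by $T\ge1$ a bound on $\|t\|$. Given $w\in\R^E$, arc $e$ has weight $w_e+t_e\lambda$. In the language of~\cite{ZKR}, this is the multi--precedence graph of a Laurent polynomial $\bigoplus_j\lambda^jA^{(j)}$, and $w$ lists the finite entries of the matrices $A^{(j)}$. A circuit is a closed path of positive length. It is \emph{elementary} if it repeats no node, and we then identify it with its set of arcs. The solution set of the NCP is
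\[
\Lambda(w)=\{\lambda\in\R \mid w(C)+t(C)\lambda\le0\text{ for every elementary circuit }C\}.
\]
It is classical~\cite{BCOQ} that $\lambda\in\Lambda(w)$ if and only if some $x\in\R^V$ satisfies
\begin{equation}\label{eq:lp}
x_i-x_j-t_e\lambda\ \ge\ w_e\qquad\text{for every arc $e$ from $j$ to $i$.}
\end{equation}
Let $W\subseteq\R^E$ be the linear space of all $w$ for which some $(x,\lambda)$ satisfies every inequality in~\eqref{eq:lp} with equality.

The \emph{divergence} $\partial a\in\R^V$ of $a\in\R^E$ is, at each node, the sum of $a$ over the incoming arcs minus the sum over the outgoing arcs. The \emph{type} of $a$ is the pair $(\partial a,\ t\cdot a)$. At the point $w\in W$ given by $(x,\lambda)$ we have
\begin{equation}\label{eq:type}
a\cdot w=x\cdot\partial a-\lambda\,(t\cdot a).
\end{equation}
Hence two vectors define the same linear function on $W$ exactly when they have the same type.

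\section{Dioid algorithms}\label{se:model}

In this section we define the model. The graph and its exponents are fixed, and the input is $w\in\R^E$.

\begin{definition}[Dioid algorithm]
A \emph{term} in registers $z_1,z_2,\dots$ is an expression
\begin{equation}\label{eq:term}
\varphi=c+a_0\cdot w+\sum_{i\in I}\alpha_iz_i,
\end{equation}
where $I$ is finite and $c\in\R$, $a_0\in\R^E_{\ge0}$ and $\alpha_i>0$ are constants. A \emph{dioid algorithm} is a finite rooted tree whose internal vertices are of two kinds:
\begin{itemize}
\item[-] an \emph{addition} has one child and creates a register $z=\varphi\oplus\psi$ from two terms;
\item[-] a \emph{test} has three children and branches on whether a term is negative, zero or positive.
\end{itemize}
Each leaf is labeled with an answer, which is either yes, no, or a term. A term may use only registers created above it. The \emph{cost} is the largest number of internal vertices on a path from the root to a leaf.
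\end{definition}

A term is a max-plus monomial with non-negative real exponents. Products and powers are therefore free of charge, and so is the construction of the tree. A lower bound on the cost is a lower bound on the running time of any implementation. The element $-\infty$ is not needed: the inputs are real, so its occurrences are known at each vertex and can be simplified away.

\begin{example}
For $N\times N$ matrices of terms, each of the following has cost $O(N^4)$: a sum, a product, the maximum circuit mean, the test for positive circuits, and the Kleene star once positive circuits have been excluded. Any method that applies polynomially many of these operations to matrices of polynomial size is thus a dioid algorithm of polynomial cost. Algorithm~1 of~\cite{ZKR} is of this form, if we let it return $\lambda_{\min}$ and $-\lambda_{\max}$. Other examples are a fixed number of rounds of value iteration for a Markov decision process, with the rewards as input, and Fourier--Motzkin elimination on~\eqref{eq:lp} with merging of parallel inequalities.
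\end{example}

\begin{remark}
Tests of the form $w_e-c$ allow an algorithm to read the digits of its input. What it cannot do is branch on which of two terms is larger. This restriction is necessary for our results, because every linear comparison made in parametric search is a comparison between two terms.
\end{remark}

\begin{definition}[Formula with inverses]
A \emph{formula with inverses} is defined like a dioid algorithm that has no tests and returns a term, except that the coefficients in~\eqref{eq:term} may be negative. A \emph{chain} of length $\ell$ is a sequence of terms $\varphi_0,\dots,\varphi_\ell$ in which $\varphi_0$ is the output, and each $\varphi_j$ with $j\ge1$ is one of the two terms defining a register that occurs in $\varphi_{j-1}$. The \emph{depth} is the greatest length of a chain.
\end{definition}

Registers may be reused. These formulas can express minima and residuation, and they include ReLU networks.

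\section{Problem formulation}\label{se:problem}

We say that a dioid algorithm \emph{decides the NCP} on $G$ if, for every $w\in\R^E$, it answers yes exactly when $\Lambda(w)\ne\emptyset$. We want to determine the least cost of doing so.

Call a parametric graph $H$ \emph{positive} if it has a circuit and all its exponents are positive. Its \emph{maximum circuit ratio} is
\[
\rho_H(w)=\max_C\frac{w(C)}{t(C)} .
\]
The maximum is attained by an elementary circuit. The \emph{double} $\Dbl(H)$ consists of two disjoint copies of $H$: a copy $H^+$ with exponents $t$, and a copy $H^-$ with exponents $-t$. We write vectors on its arcs as $w=(w^+,w^-)$. On $\Dbl(H)$,
\begin{equation}\label{eq:double}
\Lambda(w)=[\rho_H(w^-),\,-\rho_H(w^+)],\qquad\text{so}\qquad
\Lambda(w)\ne\emptyset\iff\rho_H(w^+)+\rho_H(w^-)\le0 .
\end{equation}

\subsection{Upper bounds}

The following two propositions use standard techniques. They serve to calibrate the lower bounds.

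\begin{proposition}\label{pr:upper}
On every parametric graph, the NCP is decided by a dioid algorithm of cost $O(n^3mT)$. It is also decided by one of cost at most $R+2$, where $R\le2^m$ is the number of elementary circuits.
\end{proposition}
\begin{proof}
We have $\Lambda(w)\ne\emptyset$ if and only if
\[
\max_{t(C)=0}w(C)\le0\qquad\text{and}\qquad
\max_{t(C)<0}\frac{w(C)}{|t(C)|}+\max_{t(C)>0}\frac{w(C)}{t(C)}\le0,
\]
where a condition that contains an empty maximum is dropped. Letting $C$ range over the elementary circuits gives the second bound. We may instead let $C$ range over all circuits of length at most $n$. It then suffices to know the greatest $w$-weight of a path for each initial node, final node, length at most $n$, and total exponent in $[-nT,nT]$. Appending one arc at a time computes these values with $O(n^3mT)$ additions.
\end{proof}

The next recursion is a multi-scale form of Schweitzer's transformation for semi-Markov decision problems~\cite{Schweitzer}.

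\begin{proposition}\label{pr:weak}
Let $H$ be positive, with $n$ nodes and $m$ arcs. For every $r\ge1$, a dioid algorithm without tests and of cost $O(rn^2m\log 2T)$ returns a value $\lambda_r$ with
\[
0\le\rho_H(w)-\lambda_r\le2\|w\|\,\bigl(1-\tfrac1{2n}\bigr)^r .
\]
For every $B\ge1$, a dioid algorithm with one test and of cost $O(n^3m\log(2T)\log(2nTB))$ answers the NCP on $\Dbl(H)$ correctly for all integer $w$ with $\|w\|\le B$.
\end{proposition}
\begin{proof}
Write $\rho=\rho_H(w)$, and define
\[
\Phi(\lambda)=\max_{j,\ell,C}\ \frac1{\ell2^j}\sum_{e\in C}\bigl(w_e+(2^j-t_e)\lambda\bigr)
=\lambda+\max_{j,\ell,C}\frac{w(C)-t(C)\lambda}{\ell2^j}.
\]
Here $0\le j\le\lceil\log_2T\rceil$, $1\le\ell\le n$, and $C$ ranges over the circuits of length $\ell$ whose exponents are all at most $2^j$. The first expression has non-negative coefficients, and appending arcs evaluates it at cost $O(n^2m\log2T)$.

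Let $\lambda\le\rho$. From $w(C)\le\rho\,t(C)$ and $t(C)\le\ell2^j$ we get $\Phi(\lambda)\le\rho$. For an optimal elementary circuit and the least admissible $j$ we have $t(C)>2^{j-1}$, so $\Phi(\lambda)\ge\lambda+(\rho-\lambda)/(2n)$. Start from the ratio $\lambda_0$ of any fixed circuit, for which $0\le\rho-\lambda_0\le2\|w\|$, and iterate $\Phi$. This proves the first claim.

For integer $w$, the sum in~\eqref{eq:double} is either non-positive or at least $(nT)^{-2}$. For a suitable $r=O(n\log(2nTB))$, it is therefore positive exactly when $\lambda_r(w^+)+\lambda_r(w^-)$ is positive.
\end{proof}

\subsection{Lower bounds}

We use two explicit families of positive graphs.

\begin{definition}[Necklace and braid]
For $k\ge1$, the \emph{necklace} $\Neck_k$ has nodes $0,\dots,k-1$, taken modulo $k$. For each $i$ and each $\beta\in\{0,1\}$ it has an arc from $i$ to $i+1$ with exponent $2^{i+\beta}$ and input $w_{i,\beta}$. Thus
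\begin{equation}\label{eq:neck}
\rho_{\Neck_k}(w)=\max_{b\in\{0,1\}^k}\frac{\sum_iw_{i,b_i}}{\sum_i2^{i+b_i}} .
\end{equation}
For $L\ge1$ and $k=2L^2$, the \emph{braid} $\Braid_L$ has nodes $(i,\beta)$, with $i$ taken modulo $k$ and $\beta\in\{0,1\}$. For all $i,\beta,\beta'$ it has an arc from $(i,\beta)$ to $(i+1,\beta')$ with exponent $2^{(i\bmod L)+\beta}$.
\end{definition}

The graph $\Dbl(\Neck_k)$ has $4k$ arcs and $T=2^k$. The graph $\Dbl(\Braid_L)$ has $16L^2$ arcs and $T=2^L$.

\begin{theorem}\label{th:main}
Let $H$ and $\kappa$ be as in one of the following cases.
\begin{enumerate}
\item[(i)] $H=\Braid_L$ and $\kappa=2^L$.
\item[(ii)] $H=\Neck_k$ and $\kappa=(4/3)^{k/2}$.
\item[(iii)] The underlying multigraph of $H$ has $R\ge2$ elementary circuits, which have a node in common, and $\kappa=R^{1/5}$. The vector $t$ is any positive integer vector outside the zero set of a certain non-zero polynomial that depends only on the multigraph.
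\end{enumerate}
Then every dioid algorithm that decides the NCP on $\Dbl(H)$ has cost at least $\kappa/2$. This holds even if the algorithm is required to be correct only on some open set that meets the space $W$ of $\Dbl(H)$. Every dioid algorithm that computes $\rho_H$ on all real inputs has cost at least $(\kappa-2)/4$.
\end{theorem}

\begin{theorem}\label{th:inverse}
Suppose that a formula with inverses, with $s$ registers and depth $\Delta$, computes $\rho_{\Neck_k}$ on all real inputs.
\begin{enumerate}
\item[(i)] If its coefficients are rational, their denominators have total binary length $\Omega(2^k)$.
\item[(ii)] For arbitrary real coefficients, $(2s+1)^\Delta=\Omega(2^k/k^2)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the next section. We first describe some consequences.

In a P-time event graph, a place from transition $j$ to transition $i$ has a marking $\mu$ and a time window $[\tau^-,\tau^+]$, where $0\le\tau^-\le\tau^+\le\infty$. Firing times $x_i+h\lambda$, $h=0,1,\dots$, with $\lambda\ge0$, form a consistent 1-periodic trajectory if $x_i-x_j+\mu\lambda$ lies in the window of every place. As in~\cite{ZKR}, the max-plus data are the numbers $\tau^-$ and the finite numbers $-\tau^+$.

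\begin{corollary}
For every $L\ge1$ there is a marked event graph with $16L^2$ places and at most $2^L$ tokens per place with the following property. Every dioid algorithm that decides, from the max-plus data of real time windows, whether a consistent 1-periodic trajectory exists has cost at least $2^{L-1}$.
\end{corollary}
\begin{proof}
Let $H=\Braid_L$ have $n$ nodes and exponents $t$, and take the nodes of $\Dbl(H)$ as transitions. An arc $e$ from $j$ to $i$ gives two places with $t_e$ tokens each. In $H^-$ the place goes from $j$ to $i$ and has window $[w^-_e,\infty)$. In $H^+$ it goes from $i$ to $j$ and has window $[0,-w^+_e]$. The resulting constraints are~\eqref{eq:lp} for $\Dbl(H)$, together with $\lambda\ge0$ and the zero lower bounds in $H^+$.

Let $\eta=1/(3nT)$, and let $U$ be the set of all $w$ with $\|w-(-t,t)\|<\eta$. It meets $W$ at $(-t,t)$, and the windows are valid on $U$. By Theorem~\ref{th:main}, it suffices to show that the additional constraints are redundant for $w\in U$.

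Let $(x,\lambda)$ solve~\eqref{eq:lp}. Then $\lambda\ge\rho_H(w^-)\ge1-\eta>0$. Every arc $e$ of $H^+$ lies on an elementary circuit $C$. The slacks in~\eqref{eq:lp} along $C$ are non-negative and add up to $-w^+(C)-t(C)\lambda\le2\eta nT$. The sojourn time in the place of $e$ is $-w_e^+$ minus the slack of $e$, so it is at least $1-\eta-2\eta nT\ge0$.
\end{proof}

\begin{example}[Optimal stopping]
In each period a state $i\in\{0,\dots,k-1\}$ is drawn with probability $2^i/(2^k-1)$. One may collect $r_{i,0}$ and continue, or collect $r_{i,1}$ and stop. With discount factor $1/2$, the optimal value is the solution of
\[
v=\sum_i\frac{2^i}{2^k-1}\max\bigl(r_{i,0}+v/2,\ r_{i,1}\bigr).
\]
With $w_{i,\beta}=2^{i+1}r_{i,\beta}$, this equation becomes $\sum_i\max_\beta(w_{i,\beta}-2^{i+\beta}v)=0$. Hence $v=\rho_{\Neck_k}(w)$. Value iteration gains one bit of $v$ for every $k$ maxima, and policy iteration is strongly polynomial for a fixed discount factor~\cite{Ye}. By Theorem~\ref{th:main}, however, every dioid algorithm that computes $v$ exactly from the rewards has cost $2^{\Omega(k)}$.
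\end{example}

\begin{remark}[Neural networks]
The function~\eqref{eq:neck} is the support function of the polytope $\{a\ge0\mid\partial a=0,\ t\cdot a=1\}$, which has at most $2k$ facets. A monotone rank-2 maxout network in the sense of~\cite{HL} is a dioid algorithm without tests. An input-convex maxout network for a monotone function can be made monotone without increasing its size~\cite[Proposition~3.2]{HL}. Both kinds of rank-2 network therefore need $2^{\Omega(k)}$ neurons for this polytope.

On the other hand,~\eqref{eq:neck} can be evaluated in strongly polynomial time: sort the numbers $(w_{i,1}-w_{i,0})/2^i$, and try the $k+1$ vectors $b$ obtained by thresholding them. Hertrich and Sering~\cite{HS} asked for a strongly polynomial piecewise linear function without ReLU networks of polynomial size. Theorem~\ref{th:inverse}(i) supplies one if size includes the binary length of rational weights. It does not settle their question when only neurons are counted.
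\end{remark}

\section{Proof of the lower bounds}\label{se:proof}

We begin with an outline of the proof of Theorem~\ref{th:main}. Near a generic point of $W$, all slopes of a given register have the same type. A single run of the algorithm must then produce, for every pair of circuits from the two copies, a non-zero slope of type zero supported on that pair.

A vector supported on a circuit is determined by its divergence and by one more number, its level. We show that, on our graphs, each divergence has at most one level at which many circuits give the same value of $t\cdot a$. Consequently a maximum cannot merge two different levels that both serve many circuits. Each step can depart from the distinguished level for only a small fraction of the pairs, whereas the run must depart from it for all of them.

Subsection~\ref{su:alg} reduces the theorem to this uniqueness property, and Subsection~\ref{su:graphs} verifies the property. Theorem~\ref{th:inverse} has a separate proof, given in Subsection~\ref{su:inverse}.

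\subsection{Propositions on dioid algorithms}\label{su:alg}

Fix a positive graph $H$, an open set $U$ that meets the space $W$ of $\Dbl(H)$, and a dioid algorithm of cost $s$ that answers the NCP on $\Dbl(H)$ correctly on $U$. The type of $a=(a^+,a^-)$ consists of $\partial a^+$, $\partial a^-$ and $t\cdot a^+-t\cdot a^-$.

Every term and every register in the tree defines a function of $w$, if the tests above it are ignored. This function is the maximum of finitely many affine functions with non-negative slopes, which we call its \emph{monomials}. They are defined recursively. The monomials of a term are obtained by replacing each register in it by one of the monomials of that register. The monomials of $\varphi\oplus\psi$ are those of $\varphi$ together with those of $\psi$.

Consider all the monomials in the tree, together with the zero function. Choose $w^0\in U\cap W$ such that any two of these functions that agree at $w^0$ agree on all of $W$. This is possible because only finitely many proper affine subspaces of $W$ have to be avoided. For a term or register $\varphi$, let $A(\varphi)$ be the set of slopes of those monomials that attain the value $\varphi(w^0)$ at $w^0$.

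\begin{lemma}\label{le:local}
The sets $A(\varphi)$ have the following properties.
\begin{enumerate}
\item[(a)] For all sufficiently small $u$, $\ \varphi(w^0+u)=\varphi(w^0)+\max_{a\in A(\varphi)}a\cdot u$.
\item[(b)] For the term~\eqref{eq:term}, $A(\varphi)=\{a_0+\sum_{i\in I}\alpha_ia_i\mid a_i\in A(z_i)\}$. For a register $z=\varphi\oplus\psi$, $A(z)\subseteq A(\varphi)\cup A(\psi)$.
\item[(c)] All vectors in $A(\varphi)$ have the same type. If $\varphi(w^0)=0$, this type is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
A monomial that is not maximal at $w^0$ is not maximal nearby, which gives (a). Since all $\alpha_i$ are positive, a monomial of a term is maximal exactly when each substituted monomial is maximal. A maximal monomial of $\varphi\oplus\psi$ is also maximal in the term from which it comes. This gives (b). The maximal monomials of $\varphi$ agree at $w^0$, and hence on $W$. If $\varphi(w^0)=0$, they also agree on $W$ with the zero function. Now (c) follows from~\eqref{eq:type}.
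\end{proof}

For elementary circuits $C,C'$ of $H$, let $\Sigma(C,C')$ be the union of the copy of $C$ in $H^+$ and the copy of $C'$ in $H^-$.

\begin{lemma}\label{le:path}
There is a path $\Pi$ from the root to a leaf with the following property. For all elementary circuits $C,C'$ of $H$, there is a term $\varphi$ tested on $\Pi$ such that $A(\varphi)$ contains a non-zero vector of type zero supported on $\Sigma(C,C')$.
\end{lemma}
\begin{proof}
Choose a neighborhood $U_0\subseteq U$ of $w^0$ on which Lemma~\ref{le:local}(a) holds for all terms, and on which every term that is non-zero at $w^0$ keeps its sign. Take $\delta>0$ with $w^1=w^0-\delta\mathbf1\in U_0$, and let $\Pi$ be the path followed on input $w^1$. Since $w^1\le w^0\in W$, the system~\eqref{eq:lp} is solvable for $w^1$. Thus $\Pi$ ends with the answer yes.

Call a term $\varphi$ tested on $\Pi$ \emph{critical} if $\varphi(w^0)=0$. The vectors in $A(\varphi)$ are then non-negative and of type zero. The value $\varphi(w^1)$ is zero if $0\in A(\varphi)$, and negative otherwise.

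Suppose that the claim fails for $\Sigma=\Sigma(C,C')$. Then, for every critical $\varphi$, each non-zero $a\in A(\varphi)$ has a positive entry outside $\Sigma$. Let $u$ equal $\eta$ on $\Sigma$ and $-1$ elsewhere. For small $\eta>0$, we have $a\cdot u<0$ for each of these finitely many vectors $a$. Take $\delta'>0$ with $w^2=w^0+\delta'u\in U_0$. Every term tested on $\Pi$, critical or not, has the same sign at $w^2$ as at $w^1$. So the algorithm answers yes on $w^2$.

Since $w^0\in W$, there is a parameter value $\lambda_0$ at which every circuit has weight zero under $w^0$. Under $w^2$, the copy of $C$ in $H^+$ has positive weight for all $\lambda\ge\lambda_0$, and the copy of $C'$ in $H^-$ has positive weight for all $\lambda\le\lambda_0$. Hence $\Lambda(w^2)=\emptyset$, a contradiction.
\end{proof}

Let $\Fam$ be a non-empty family of elementary circuits of $H$, and let $E_0$ be a set of arcs that contains exactly one arc of each of them. The \emph{level} of a vector $a$ on the arcs of $H$ is $\lev(a)=\sum_{e\in E_0}a_e$. A vector supported on a given $C\in\Fam$ is determined by its divergence and its level. Indeed, the difference of two such vectors is constant along $C$ and vanishes on one of its arcs.

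\begin{definition}[Rigid graph]
Let $0<\varepsilon<1$. A number $\sigma$ is a \emph{popular level} for $d\in\R^V$ if there is a $\tau\in\R$ such that more than $\varepsilon|\Fam|$ circuits of $\Fam$ support a vector $a$ with
\[
a\ge0,\qquad\partial a=d,\qquad\lev(a)=\sigma,\qquad t\cdot a=\tau .
\]
The graph $H$ is \emph{$\varepsilon$-rigid} if, for some choice of $\Fam$ and $E_0$, every $d$ has at most one popular level.
\end{definition}

\begin{proposition}\label{pr:rigid}
If $H$ is $\varepsilon$-rigid, then $s\ge1/(2\varepsilon)$.
\end{proposition}
\begin{proof}
Call $a=(a^+,a^-)$ \emph{regular} if $\lev(a^+)$ is popular for $\partial a^+$ and $\lev(a^-)$ is popular for $\partial a^-$. By rigidity, regular vectors of the same type have the same two levels.

Let $\varphi$ be a term of the form~\eqref{eq:term} on the path $\Pi$ of Lemma~\ref{le:path}. A \emph{candidate} of $\varphi$ is a vector $a_0+\sum_{i\in I}\alpha_ia_i$ in which every $a_i\in A(z_i)$ is regular. By Lemma~\ref{le:local}(c), the type of each such $a_i$ is fixed, and therefore so are its levels. By linearity, all candidates of $\varphi$ have the same type and the same levels. In particular, either all of them are regular or none is.

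Say that $\varphi$ \emph{covers} $(C,C')\in\Fam^2$ if it has a candidate that is not regular and is supported on $\Sigma(C,C')$. We claim that $\varphi$ covers at most $\varepsilon|\Fam|^2$ pairs. We may assume that it has candidates and that they are not regular. Suppose that their common level in $H^+$ is not popular for their common divergence in $H^+$; the case of $H^-$ is symmetric.

Fix $C'$. All candidates $a$ with $a^-$ supported on $C'$ have the same part $a^-$, because the divergence and the level of $a^-$ are fixed. They also have the same type, and so they have the same value of $t\cdot a^+$. As their level in $H^+$ is not popular, at most $\varepsilon|\Fam|$ circuits $C$ support one of the parts $a^+$. Summing over $C'$ proves the claim.

The path $\Pi$ contains at most $2s$ terms. If $2s\varepsilon<1$, some pair $(C,C')$ is covered by none of them. Put $\Sigma=\Sigma(C,C')$. We show by induction along $\Pi$ that, for every term $\varphi$ on $\Pi$, every $a\in A(\varphi)$ supported on $\Sigma$ is regular.

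Write $a=a_0+\sum_{i\in I}\alpha_ia_i$ as in Lemma~\ref{le:local}(b). All summands are non-negative, so each $a_i$ is supported on $\Sigma$. Each $a_i$ with $i\in I$ belongs to $A(\psi)$ for an earlier term $\psi$ on $\Pi$, and is regular by induction. Thus $a$ is a candidate of $\varphi$; this includes the base case $I=\emptyset$. Since $\varphi$ does not cover $(C,C')$, the vector $a$ is regular.

In particular, the vector provided by Lemma~\ref{le:path} for $(C,C')$ is regular. It has zero divergence, so it is constant along each of the two circuits. It is non-zero, so one of its levels is non-zero. But the zero vector shows that $0$ is a popular level for $d=0$, and rigidity allows no other. This contradiction gives $2s\varepsilon\ge1$.
\end{proof}

\subsection{Propositions on graphs}\label{su:graphs}

We now prove rigidity in the three cases of Theorem~\ref{th:main}.

\begin{lemma}\label{le:braid}
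The braid $\Braid_L$ is $2^{-L}$-rigid.
\end{lemma}
\begin{proof}
For $b\in\{0,1\}^k$, let $C_b$ be the circuit through the nodes $(i,b_i)$. Let $\Fam$ consist of these $2^k$ circuits, and let $E_0$ be the set of arcs that leave $(0,0)$ or $(0,1)$. Suppose that $a$ is supported on $C_b$ and has value $p_i$ on the arc of $C_b$ that leaves $(i,b_i)$. With $d=\partial a$, we have
\[
p_0=\lev(a),\qquad d_{(i,b_i)}=p_{i-1}-p_i,\qquad d_{(i,1-b_i)}=0,\qquad
t\cdot a=\sum_ip_i\,2^{i\bmod L}(1+b_i).
\]
Since $p_{i-1}-p_i=d_{(i,0)}+d_{(i,1)}$, the divergence and the level determine $p$ independently of $b$. Changing the level adds the same constant to all the $p_i$.

Suppose that $p$ comes from a popular level for $d$. At each index with $p_{i-1}\ne p_i$, the vector $d$ determines $b_i$. Popularity requires more than $2^{k-L}$ circuits, so there are at most $L-1$ such indices.

Moreover, $p$ cannot have $L$ cyclically consecutive entries that are equal and non-zero. The corresponding indices would have distinct residues modulo $L$. Once all the other bits were fixed, the $2^L$ choices of these $L$ bits would give distinct values of $t\cdot a$, and so no value could occur for more than $2^{k-L}$ circuits.

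It follows that $p$ is either zero, or consists of at most $L-1$ constant runs, of which the non-zero ones have length at most $L-1$. So $p$ has fewer than $L^2=k/2$ non-zero entries. The vectors $p$ of two popular levels for $d$ therefore have a common zero entry. They differ by a constant, so the two levels are equal.
\end{proof}

On the necklace the divergence reveals no bit, and the choice $p_i=2^{-i}$ makes many circuits agree on $t\cdot a$. A different argument is needed. The counting step below is the elementary bound for uniquely decodable code pairs, which was connected with subset sums in~\cite{AKKN}.

\begin{lemma}\label{le:neck}
The necklace $\Neck_k$ is $(3/4)^{k/2}$-rigid.
\end{lemma}
\begin{proof}
Let $\Fam$ consist of all elementary circuits $C_b$, indexed by $b\in\{0,1\}^k$ as in~\eqref{eq:neck}. Let $E_0$ be the set of the two arcs that leave node $0$. If $a$ is supported on $C_b$ and has value $p_i$ on the arc of $C_b$ that leaves $i$, then $(\partial a)_i=p_{i-1}-p_i$ and $t\cdot a=\sum_ip_i2^i(1+b_i)$.

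Two distinct popular levels for one divergence therefore give a vector $p$, a number $c\ne0$, and sets $X,Y\subseteq\{0,1\}^k$ of size greater than $3^{k/2}$ such that
\[
\sum_ip_i2^ib_i\ \text{ is constant on }X,\qquad\sum_i(p_i+c)2^ib_i\ \text{ is constant on }Y.
\]
As $|X||Y|>3^k$, there are distinct pairs $(x,y),(x',y')\in X\times Y$ with $x-y=x'-y'$. Then $\xi=x-x'=y-y'$ is a non-zero vector in $\{-1,0,1\}^k$ on which both linear forms vanish. Subtracting gives $c\sum_i2^i\xi_i=0$. This is impossible, since the last non-zero summand is larger in absolute value than all the earlier ones together.
\end{proof}

\begin{lemma}\label{le:generic}
Let a directed multigraph have $R\ge2$ elementary circuits, all passing through a node $o$. There is a non-zero polynomial $Q$ such that the graph is $R^{-1/5}$-rigid for every positive integer vector $t$ with $Q(t)\ne0$.
\end{lemma}
\begin{proof}
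Let $\Fam$ consist of all elementary circuits, and let $E_0$ be the set of arcs that leave $o$. Deleting $o$ leaves an acyclic graph, for which we fix a topological order.

Suppose that $d$ has two popular levels $\sigma$ and $\sigma+c$, with $c>0$. Let $v_1,\dots,v_{J-1}$ be the nodes other than $o$ at which $d$ is non-zero, in topological order, and put $v_0=v_J=o$. Let $\mathcal P_j$ be the set of paths of positive length from $v_{j-1}$ to $v_j$ that have no interior node equal to $o$. Let $E_j$ be the set of arcs used by these paths. By the topological order, the sets $E_1,\dots,E_J$ are disjoint, and every tuple in $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_J$ forms an elementary circuit. Hence $|\mathcal P|\le R$.

A circuit that supports a vector $a$ with divergence $d$ must pass through all the $v_j$, so it is a tuple $(P_1,\dots,P_J)\in\mathcal P$. If $a$ has level $\sigma$, then it has a constant value $p_j$ along $P_j$, where $p_1=\sigma$ and $p_{j+1}=p_j-d_{v_j}$. At level $\sigma+c$, the values are $p_j+c$. We thus obtain numbers $p_j\ge0$ and $c>0$, and sets $X,Y\subseteq\mathcal P$ of size greater than $R^{4/5}$, such that
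\begin{equation}\label{eq:XY}
\sum_jp_j\,t(P_j)\ \text{ is constant on }X,\qquad\sum_j(p_j+c)\,t(P_j)\ \text{ is constant on }Y.
\end{equation}

We first show that these conditions cannot hold for a real vector $t$ whose entries are algebraically independent over $\Q$. Identify each tuple with its incidence vector in $\{0,1\}^E$. For a non-empty set $S\subseteq\{0,1\}^E$, let $D(S)$ be the rational span of the differences of its elements. Then $|S|\le2^{\dim D(S)}$, because some $\dim D(S)$ coordinates determine a point of the affine hull of $S$. Let $J_2$ and $J_3$ count the indices with $|\mathcal P_j|=2$ and $|\mathcal P_j|\ge3$, respectively. Let $M$ be the product of the sizes $|\mathcal P_j|$ that are at least $3$. Thus
\[
M\ge3^{J_3}\qquad\text{and}\qquad 2^{J_2}M\le R .
\]

Let $E'$ be the union of the sets $E_j$ with $|\mathcal P_j|\ge2$, and put $t'_e=(p_j+c)t_e$ for $e$ in such a set $E_j$. The space $D(Y)$ is supported on $E'$, and $t'$ is orthogonal to it by~\eqref{eq:XY}. Therefore $\Q(t')$ has transcendence degree at most $|E'|-\dim D(Y)$. Adjoining the $J_2+J_3$ relevant numbers $p_j+c$, which are non-zero, recovers all the $t_e$ with $e\in E'$. These have transcendence degree $|E'|$, so $\dim D(Y)\le J_2+J_3$. Hence
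\begin{equation}\label{eq:first}
|Y|^3\le2^{3J_2}8^{J_3}\le2^{3J_2}M^2 .
\end{equation}

Next, choose $X'\subseteq X$ with $|X'|\ge|X|/M$ such that $P_j$ is constant on $X'$ whenever $|\mathcal P_j|\ge3$. Choose $Y'\subseteq Y$ in the same way. Both $D(X')$ and $D(Y')$ lie in the $J_2$-dimensional space spanned by the differences of the two paths in each $\mathcal P_j$ of size two. If $\xi$ belongs to both, subtracting the two linear forms in~\eqref{eq:XY} gives $c\,(t\cdot\xi)=0$. Since $\xi$ is rational, this forces $\xi=0$. Thus $|X'||Y'|\le2^{J_2}$, and
\begin{equation}\label{eq:second}
|X||Y|\le2^{J_2}M^2 .
\end{equation}
Multiplying~\eqref{eq:first} and~\eqref{eq:second} gives $|X||Y|^4\le(2^{J_2}M)^4\le R^4$. This contradicts $|X|,|Y|>R^{4/5}$.

Finally, there are finitely many choices of the nodes $v_j$ and of sets $X,Y$ of size greater than $R^{4/5}$. For each choice, consider the set of all $t\in\R^E$ that satisfy~\eqref{eq:XY} for some $p\ge0$ and $c>0$. It is semialgebraic by the Tarski--Seidenberg theorem. It has empty interior, because vectors with algebraically independent entries are dense. It is therefore contained in the zero set of a non-zero polynomial. Let $Q$ be the product of these polynomials.
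\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{le:braid}, \ref{le:neck} and~\ref{le:generic}, the graph $H$ is $(1/\kappa)$-rigid in each case. Proposition~\ref{pr:rigid} gives the bound $\kappa/2$ for every algorithm that is correct on an open set meeting $W$. If a dioid algorithm of cost $s$ computes $\rho_H$, run it on $w^+$ and on $w^-$, and test the sign of the sum of the two results. By~\eqref{eq:double}, this decides the NCP on $\Dbl(H)$. Hence $2s+1\ge\kappa/2$.
\end{proof}

\subsection{Formulas with inverses}\label{su:inverse}

The argument with primes in part (i) is similar to one used by Alekseev~\cite{Alekseev} in proof complexity. The counting in part (ii) follows an idea of Shoup and Smolensky~\cite{SS}.

\begin{proof}[Proof of Theorem~\ref{th:inverse}]
Assign a real \emph{value} to each chain $\varphi_0,\dots,\varphi_\ell$, as follows. Take the product of the coefficients of the $\ell$ registers through which the chain passes, and multiply it by the sum of the coefficients of $w_{0,0}$ and $w_{0,1}$ in $\varphi_\ell$. The number $K$ of chains is at most $\sum_{\ell\le\Delta}(2s)^\ell\le(2s+1)^\Delta$.

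Fix $b\in\{0,1\}^k$. Near the input that is $0$ on $C_b$ and $-1$ elsewhere, the formula returns $w(C_b)/t(C_b)$. By shrinking this neighborhood once for each register, we find a non-empty open set on which every register equals a fixed one of its two terms. Differentiate on this set in the direction that increases $w_{0,0}$ and $w_{0,1}$ by one. This expresses $1/t(C_b)$ as the sum of the values of those chains that use only the selected terms.

As $b$ varies, $t(C_b)$ takes every integer value in $[2^k-1,\,2^{k+1}-2]$. For each integer $q$ in this interval, $1/q$ is therefore the sum of the values of some set of chains.

(i) Every prime up to $2^{k+1}-2$ divides an integer in the interval. It must then divide the denominator of some coefficient of the formula. By Chebyshev's estimate, the product of these primes has $\Omega(2^k)$ binary digits.

(ii) The interval contains $h=\Theta(2^k/k)$ primes. The $2^h$ subset sums of their reciprocals are distinct. Each of these sums is a combination of the $K$ chain values with coefficients in $\{0,\dots,h\}$. Hence $2^h\le(h+1)^K$, and $K=\Omega(2^k/k^2)$.
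\end{proof}

\section{Conclusions}\label{se:conclusions}

The pseudo-polynomial behavior observed in~\cite{ZKR} is shared by all dioid algorithms that are exact on real inputs. Their optimal worst-case dependence on the largest exponent is linear, up to polynomial factors in the size of the graph. With unrestricted exponents, their worst-case cost is exponential in the number of arcs, even on graphs where they can be weakly polynomial. Allowing inverses without tests does not give short rational formulas for the extreme solutions either. Allowing both inverses and tests makes parametric search available, and with it a strongly polynomial algorithm.

Two questions remain open. The first is whether Theorem~\ref{th:main}(iii) holds, with some positive exponent in place of $1/5$, for graphs whose circuits have no common node. Our proof uses that node to fix the order in which a circuit visits the support of a divergence. The second is whether~\eqref{eq:neck} has a formula with inverses that uses polynomially many registers. By Theorem~\ref{th:inverse}, such a formula would need depth $\Omega(k/\log k)$, and coefficients that are irrational or exponentially long.

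\end{document}
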